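# Time granularity in timeline-based games

Claude

*Autonomous unpublished manuscript*

## Abstract

Timeline-based games are played over discrete time, and the controller needs one time step to react. We ask how the winner changes when each time unit is divided into $k$ steps, and call the set of those $k$ for which the controller wins the *spectrum* of the game. Although plan existence does not depend on $k$, we show that the spectra are exactly the sets decidable in time polynomial in $k$. It is undecidable whether the controller wins for some, for all, or for all sufficiently large $k$.

The construction uses no domain rules, and it combines temporal uncertainty with nondeterminism. In games without domain rules, both ingredients are necessary: with temporal uncertainty alone a finer clock never helps the controller, and with nondeterminism alone it never harms him. In these two classes the three questions are decidable in doubly exponential time. The value of $k$ at which the winner changes, if any, is at most triply exponential, and examples in both classes attain triply exponential growth.

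## 1 Introduction

Timeline-based planning describes a system through state variables whose evolutions are tied together by temporal constraints. Its flexible plans [7] cope with *temporal uncertainty*, where the environment decides how long a task lasts. They do not cope with *nondeterminism*, where it decides what happens. Gigante, Montanari, Cialdea Mayer, Orlandini, and Reynolds [10] introduced timeline-based games to handle both, and proved that the winner can be decided. The problem is 2EXPTIME-complete [11], and controllers can be effectively synthesised [2].

These results fix the granularity of time. That choice has an operational meaning, since in [10] one time step is also the reaction time of the controller. A designer who finds a game lost may hope to win with a faster clock. One who finds it won may wish to know that the answer is not an artefact of the discretisation. Both have grounds for optimism, because the constraints contain only non-strict inequalities, which are preserved by rounding [12]. For the same reason, timed automata with non-strict guards lose no untimed behaviour when restricted to integer times (see [1]).

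Related questions have been studied in other models. The closest result is due to Cassez, Henzinger, and Raskin [5], who proved that the existence of a sampling rate admitting a controller is undecidable for timed automata. Comin and Rizzi [8] showed that a dynamically consistent conditional simple temporal network always tolerates an exponentially small reaction time. Exibard, Filiot, and Khalimov [9] proved that register games over $(\mathbb N,\le)$ are undecidable if both players choose numbers, and decidable if only one does. We borrow two techniques from their work, as indicated below.

This paper determines how far the decidability result of [10] extends when the granularity varies. Throughout, both players must obey the transition and duration constraints of the variables; Section 2 gives the precise conventions. The results are as follows.

| Games | Spectrum | Winning for some / all / all large $k$ |
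|---|---|---|
| Temporal uncertainty only, no domain rules | downward closed | in 2EXPTIME |
| Nondeterminism only, no domain rules | upward closed | in 2EXPTIME |
| Both, with or without domain rules | exactly the sets decidable in time $k^{O(1)}$ | undecidable |

For instance, there is a game that the controller wins exactly when the number of steps per time unit is prime. In each of the first two classes, there are games of size $O(n)$ whose winner is the same for all $k\le 2^{2^{2^n}}$ and changes later. This is optimal up to a polynomial in the top exponent.

Section 2 recalls the games, and Section 3 introduces spectra. Section 4 gives the constructions, and Section 5 proves the matching upper bounds. Section 6 lists some open questions.

## 2 Timeline-based games

We recall the framework of [10], letting tokens have rational endpoints.

### 2.1 Basic definitions

A *state variable* $x$ has a finite set of values. Each value has a set of allowed successors, integer duration bounds $1\le d_{\min}\le d_{\max}\le\infty$, and a tag marking it as *controllable* or *uncontrollable*. A *token* assigns a value to $x$ over an interval $[s,e)$. A *plan* of horizon $t$ gives, for each variable, a sequence of tokens partitioning $[0,t)$, called its *timeline*.

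A *synchronisation rule* has the form
$$a_0[x_0=v_0]\to \mathcal E_1\vee\dots\vee\mathcal E_m .$$
Each *statement* $\mathcal E_j$ has the form $\exists a_1[x_1=v_1]\dots a_h[x_h=v_h]\,.\,\mathcal C$, where $\mathcal C$ is a conjunction of atoms $\alpha\le_{[l,u]}\beta$. Here $\alpha$ and $\beta$ are endpoints of named tokens or integer time points, $l\in\mathbb N$, $u\in\mathbb N\cup\{\infty\}$, and the atom means $l\le\beta-\alpha\le u$. The rule holds if every token matching the *trigger* $a_0$ satisfies some statement. A *triggerless* rule just requires some statement to hold. A plan is a *solution* for a set of rules if it satisfies them and respects successors and durations.

Atoms and duration bounds are conjunctions of inequalities
$$\alpha\le\beta+c, \tag{1}$$
where $\alpha$ and $\beta$ are endpoints or $0$, and $c$ is an integer. Let $W\ge1$ be the largest $|c|$ that occurs. Constants are written in binary, so $W$ is at most exponential in the input size.

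### 2.2 Playing at a given rate

A *game* $G=(SV_C,SV_E,\mathcal S,\mathcal D)$ consists of controlled variables, external variables, system rules, and domain rules. The controller, *Charlie*, owns the controlled variables and ends controllable tokens. The environment, *Eve*, owns the external variables and ends uncontrollable tokens. We put $SV=SV_C\cup SV_E$.

**Definition 1 (Play at rate $k$).** The *ticks* are the times $t_i=i/k$. In round $i\ge0$, Charlie moves first and Eve second. Each player chooses the value of a token starting at $t_i$ for each owned variable whose timeline is empty or whose last token ended at $t_i$. The player also declares which of the open tokens under their control, including those just started, end at $t_{i+1}$.

Playing at rate $k$ amounts to multiplying all constants by $k$ and playing over the integers. We omit the $\mathsf{wait}$ moves of [10], which are shown there to be redundant.

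We treat successors and durations as restrictions on moves, as the examples of [10] presuppose. Thus a token cannot end before its minimum duration, and must end on reaching its maximum. To make moves always well defined, we assume that every value has a successor. We also assume that controllable values of external variables have $d_{\min}\ge2$, so that Charlie sees a token before he may end it.

The *plan at* a tick $t$ is obtained by cutting at $t$ the tokens started before $t$. It is *admissible* if it is a solution for $\mathcal D$, and *successful* if it is a solution for $\mathcal D\cup\mathcal S$. A strategy for Eve is admissible if, against every strategy for Charlie, the plan is admissible at some tick. Charlie *wins* if he has a strategy that reaches a successful plan against every admissible strategy. Otherwise Eve wins.

If $\mathcal D=\varnothing$, the empty plan is admissible. The game is then an ordinary reachability game, and is determined.

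## 3 Sensitivity to the time step

Plan existence does not depend on the rate. Replacing every endpoint $\alpha$ by $\lceil\alpha\rceil$ preserves all inequalities (1), and so turns any solution into an integer one.

Games behave differently. Consider the example that separates them from flexible plans in [10]. It has an uncontrollable token of duration in $[1,10]$. Charlie must follow it with one value if the duration is at most 5, and with another if it is at least 6. He wins at rate 1. At any rate $k\ge2$, Eve chooses duration $5+1/k$ and he loses.

**Definition 2 (Spectrum).** The *spectrum* of $G$ is
$$\mathrm{Sp}(G)=\{k\ge1:\text{Charlie wins }G\text{ at rate }k\}.$$

The example has spectrum $\{1\}$. It belongs to the first of the following classes, each of which isolates one form of uncertainty.

**Definition 3 (Pure games).** A game without domain rules is *purely temporal* if it has no external variables. It is *purely nondeterministic* if $d_{\min}=d_{\max}$ for every uncontrollable value.

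We write $\mathsf E$ for the class of sets of positive integers in which membership of $k$ is decidable in time polynomial in $k$. With binary notation, this is $\mathrm{DTIME}(2^{O(n)})$.

## 4 Games with a prescribed spectrum

At rate $k$, an endpoint placed in a closed unit interval represents a number in $\{0,\dots,k\}$. We compute with such numbers through a small programming language.

**Definition 4 (Register program).** A *program* has finitely many registers and a finite directed graph of *locations*. One location $q_0$ is initial, and every location has a successor. At rate $k$, registers range over $\{0,\dots,k\}$. Two registers, $\mathit{zero}$ and $\mathit{top}$, always hold $0$ and $k$, and the others start at $0$. Each location carries one instruction:

- $\mathsf{choose}\ r$: Charlie assigns a number to $r$;
- $\mathsf{read}\ r$: Eve assigns a number to $r$;
- a test $r\le s$ or $r<s$;
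- $\mathsf{branch}$: Eve selects one of two successors $q^0,q^1$.

Except at a branch, Charlie selects the successor. A *step* executes one location. A run is *valid* if none of its tests fails.

We write $\mathsf{skip}$ for the test $\mathit{zero}\le\mathit{zero}$, and $r:=s$ for the sequence $\mathsf{choose}\ r;\ r\le s;\ s\le r$. By inserting skips, we may assume the following:

- $q_0$ is a skip without predecessors;
- each predecessor of a read is a skip with no other successor;
- the successors of a branch are distinct skips with no other predecessor.

The instruction that needs an idea is $r<s$, which no atom expresses. Charlie will prove it by *reacting*. Eve reveals a bit at the time representing $r$, and he must repeat it at the time representing $s$.

Given a program $\Pi$, the game $G_\Pi$ has the following variables. All are controlled except $y$, and all values are controllable except $\mathsf{run}$.

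| Variable | Values and successors | Duration |
|---|---|---|
| $pc$ | the location graph | $[5,5]$ |
| $x_r$, for each register $r$ | one value, which follows itself | $[2,\infty)$ |
| $u$ | $\mathsf{run}$ and $\mathsf{idle}$, alternating | $[2,3]$ |
| $y$ and $y'$ | $0$ and $1$, in any order | $[2,\infty)$ |

We include $u$ only if $\Pi$ contains a read. We include $y$ and $y'$ only if it contains a strict test or a branch.

Step $j$ is encoded in the *frame* $[5j,5j+5)$. Since tokens last at least 2, at most one token of each variable starts in $[5j+2,5j+3]$. If it starts at $5j+2+i/k$, we call it the *mark* of that variable in the frame, and we call $i$ its *offset*. The offset of $x_r$ represents the content of $r$ after the step.

There are no domain rules. A triggerless rule requires a token $pc=q_0$ starting at time 0. For each location $q$, a rule triggered by $a[pc=q]$ requires the following in the frame of $a$.

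1. Every $x_r$ has a mark. If $u$ is present, a $\mathsf{run}$ token starts together with $a$.
2. If $q=q_0$, the offsets are the initial register contents. Otherwise, every register not assigned at $q$ has the same offset as in the previous frame.
3. For $\mathsf{read}\ r$, the offset of $x_r$ equals that of $u$ in the previous frame.
4. For $r\le s$, the offset of $x_r$ is at most that of $x_s$.
5. For $r<s$, the variables $y$ and $y'$ have marks of equal value, at the offsets of $x_r$ and $x_s$, respectively.
6. If $q$ is the successor $q^i$ of a branch, $y$ has a mark of value $i$ in the previous frame.

These requirements can be written without reference to $k$. The atom $\mathrm{start}(a)\le_{[2,3]}\mathrm{start}(b)$ makes $b$ a mark of the current frame, and $\mathrm{start}(b)\le_{[2,3]}\mathrm{start}(a)$ makes it a mark of the previous one. The bounds $[2,2]$ and $[3,3]$ specify offsets $0$ and $k$. Offsets are compared by the bounds $[0,0]$ and $[0,\infty]$ within a frame, and equated by $[5,5]$ across frames. Requirement 5 takes two statements, one for each value.

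**Lemma 5.** Fix a rate $k$.

(a) Every strategy for Charlie in $\Pi$ induces one in $G_\Pi$ whose plays encode runs consistent with it, for as long as they are valid. If the first $N\ge1$ steps are valid, the plan at $5N$ is successful.

(b) Every strategy for Eve in $\Pi$ induces one in $G_\Pi$ such that every successful plan that arises has horizon $5N$, for some $N\ge1$, and encodes a valid run of $N$ steps consistent with it.

*Proof.* (a) At the start of a frame, Charlie knows the marks of $u$ and $y$ in the previous one, and he takes them as Eve's choices for reads and branches. He can therefore determine the location and the new register contents. He starts the tokens of $pc$ and $u$, ends the token of each $x_r$ at the required offset, and ends $\mathsf{idle}$ with the frame. At a branch, he ends the token of $y$ at offset 0.

At a true test $r<s$, he ends the tokens of $y$ and $y'$ at offsets $r$ and $s$. Eve chooses the new value of $y$ at least one round before he chooses that of $y'$, so he can copy it. At the end of the frame, all cut tokens meet their duration bounds and all requirements hold.

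(b) Eve reads the run off the plan, and plays arbitrarily once the plan stops encoding one. In the skip before a read, she ends $\mathsf{run}$ at the offset prescribed by her strategy. At a branch, she gives the mark of $y$ the prescribed value.

At a strict test, if the value of the mark of $y'$ has already been chosen, she gives the mark of $y$ the opposite value. Since she moves second, this is the case whenever the offset of $y'$ is at most that of $y$. Hence requirement 5 holds only if $r<s$. The other requirements directly enforce the remaining instructions. The duration of $pc$ forces the horizon to be a multiple of 5. ∎

**Theorem 6.** Every set $A\in\mathsf E$ is the spectrum of a game with no domain rules, at most one external variable, and at most one uncontrollable value. The game can be computed from a Turing machine deciding $A$ and a polynomial in $k$ bounding its running time.

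*Proof.* The language $\{1^{k-1}:k\in A\}$ is in P. Every language in P is accepted by a two-way alternating multihead finite automaton, which is obtained effectively from a polynomially clocked machine [6, 13]. On input $1^{k-1}$, the heads range over positions $0,\dots,k$, with endmarkers at $0$ and $k$.

We simulate this automaton by a program with one register per head and two auxiliary registers $s$ and $m$. Charlie announces the symbol under a head $r$ by choosing which test to pass: $r\le\mathit{zero}$, or $\mathit{top}\le r$, or both $\mathit{zero}<r$ and $r<\mathit{top}$. Existential choices are his, and universal choices are sequences of branches.

A head moves right by the following check, which adapts the increment used in [9]:
$$\mathsf{choose}\ s;\quad r<s;\quad\mathsf{read}\ m;\quad(m\le r\ \text{ or }\ s\le m);\quad r:=s .$$
Here Charlie selects the alternative. He can pass the tests for every $m$ exactly when $s=r+1$. Left moves are symmetric.

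Accepting states lead to a skip location $\mathsf{win}$, whose only successor is itself. Rejecting states lead to a failing test. Thus Charlie can force a valid run to $\mathsf{win}$ if $k\in A$, and Eve can prevent one otherwise. Add to $G_\Pi$ the *goal rule*, a triggerless rule requiring a token $pc=\mathsf{win}$. By Lemma 5, the spectrum is $A$. ∎

**Corollary 7.** Even without domain rules, it is undecidable whether Charlie wins at some rate, at every rate, or at all sufficiently large rates. The least winning rate, when it exists, has no computable bound in the size of the game.

*Proof.* Given a Turing machine $M$, apply Theorem 6 to $\{k:M\text{ halts within }k\text{ steps}\}$ and to its complement. ∎

Moving a head uses both a read, which relies on temporal uncertainty, and a strict test, which relies on nondeterminism. Either form of uncertainty alone still allows very late changes of winner.

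**Theorem 8.** For every sufficiently large $n$, there are games of size $O(n)$ of the following kinds:

(a) a purely temporal game that Charlie wins at all rates $k\le2^{2^{2^n}}$ and loses at all sufficiently large rates;

(b) a purely nondeterministic game that Charlie loses at all rates $k\le2^{2^{2^n}}$ and wins at all sufficiently large rates.

*Proof.* Let $w=2^n$ and $N=(w+1)2^w+1$. We first build a *timer*, which forces every successful plan to have horizon $5N$. It is a controlled variable with controllable tokens of duration 5. Its values are $\#$, $\mathsf{stop}$, and the pairs $(b,c)$ of a bit and an incoming carry. Successors are as follows, where $*$ is any bit:

- $\#$ is followed by $(*,1)$;
- $(1,1)$ is followed by $(*,1)$ or $\mathsf{stop}$;
- every other pair is followed by $(*,0)$ or $\#$;
- $\mathsf{stop}$ is followed by itself.

Its rules state that:

- a $\#$ token starts at time 0, and a $\mathsf{stop}$ token exists;
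- each $\#$ or $\mathsf{stop}$ token starts at time 0, or exactly $5(w+1)$ after the start of a $\#$ token;
- each $(b,c)$ token starts exactly $5(w+1)$ after the start of a token $(b',c')$ with $b=b'\oplus c'$, or else has $b=0$ and starts by time $5w$.

By induction, the timeline consists of rows formed by $\#$ and $w$ pairs, and row $j$ holds $j$ in binary, least significant bit first. The first row ending in $(1,1)$ is row $2^w-1$. It is followed by $\mathsf{stop}$, and a second $\mathsf{stop}$ would violate the second rule. So there is exactly one correct timeline, and it has $N$ tokens.

Both programs below begin with $\mathit{hi}:=\mathit{top}$, while $\mathit{lo}=0$, and then loop. Let $\ell$ be a constant bounding the number of steps in the initialisation and in one iteration. For large $n$ and $k\le2^{2^w}$, we have
$$\ell(\log_2k+2)\le N. \tag{2}$$

(a) An iteration executes $\mathsf{read}\ m$. Charlie then either goes to $\mathsf{win}$ through one of the tests $m\le\mathit{lo}$ and $\mathit{hi}\le m$, or continues after $\mathit{lo}:=m$ or $\mathit{hi}:=m$. Take $G_\Pi$ with the timer and the goal rule. This game has no external variable.

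By always keeping the shorter part of $[\mathit{lo},\mathit{hi}]$, Charlie reaches $\mathsf{win}$ within $\log_2k+1$ iterations. If $k\le2^{2^w}$, he gets there in time by (2), and he stays there until the timer stops. If $k\ge2^N$, Eve plays midpoints, rounded down. Then $\mathit{hi}-\mathit{lo}\ge2^{N-i}$ after $i$ iterations, so no valid run reaches $\mathsf{win}$ within $N$ steps. Lemma 5 gives the claim.

(b) An iteration executes $\mathsf{choose}\ m;\ \mathit{lo}<m;\ m<\mathit{hi}$, and then branches to $\mathit{lo}:=m$ or $\mathit{hi}:=m$. Take $G_\Pi$ with the timer and no goal rule. This game has no uncontrollable value. By Lemma 5, Charlie wins exactly when he can keep the run valid for $N$ steps.

If $k\ge2^N$, he does so by playing midpoints. If $k\le2^{2^w}$, Eve keeps the shorter part. A test then fails within $\log_2k+1$ iterations, and hence within $N$ steps by (2).

Both games have constantly many variables, values, and atoms, and their constants have $O(n)$ bits. ∎

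## 5 Decidability and complexity

We now show that these constructions are optimal. To reason about all rates at once, we let one of the players choose the ticks.

### 5.1 Elastic plays

Consider a history that has reached tick $t$. An *event* is the time 0 or a tick at which a token ends. It is *recent* if it is at least $t-W$, and *old* otherwise. For an event $e>0$, let $e^-$ be the preceding tick.

Let $Z$ consist of $t$, the recent events, and the ticks $e^-$ for recent events $e>0$. Since tokens last at least 1,
$$|Z|\le\zeta:=2|SV|(W+1)+2 .$$
The *phase* of a time is its class modulo 1. Let $\nu\le t+1$ be the first time after $t$ that has the phase of a point of $Z$.

**Definition 9 (Elastic play).** Before each round, the next tick $t'$ is chosen. It is either $\nu$ (a *full step*) or a rational in $(t,\nu)$ (a *short step*). A short step is forbidden if $t$ has the phase of $e^-$ for a recent event $e$. The round is then played as in Definition 1.

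**Lemma 10.** Let $e$ be an event of an elastic play, and let $1\le c\le W$ be an integer. No step jumps over $e+c$. If $e>0$, no step jumps over $e^-+c$, and no tick lies strictly between $e^-+c$ and $e+c$.

*Proof.* While $e$ is recent, $e$ and $e^-$ belong to $Z$, so no step jumps over their translates.

At tick $e^-$, no point of $Z$ has its phase in the open arc from $e^-$ to $e$, because $e\le\nu$. After tick $e$, new phases arise only from short steps, and each lies between two consecutive phases of $Z$. While $e$ is recent, a short step into this arc would have to start at the phase of $e^-$, which is forbidden. ∎

In particular, an elastic play never skips the time at which a token must end.

Any increasing sequence with $t_0=0$ and $t_{i+k}=t_i+1$ is a legal choice of ticks. Indeed, $\nu$ is then always a member of the sequence, and it is the next member if $t$ has the phase of some $e^-$ with $e$ recent. The resulting game is isomorphic to the game at rate $k$, since $t_i\le t_j+c$ holds exactly when $i\le j+ck$.

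For a game without domain rules, let $G^E$ and $G^C$ be the elastic games in which Eve and Charlie, respectively, choose the ticks. Charlie's aim is still a successful plan.

**Lemma 11.** Let $K\ge1$.

(a) If $G$ is purely temporal and Eve wins $G^E$ choosing only multiples of $1/K$, then she wins $G$ at rate $K$.

(b) If $G$ is purely nondeterministic and Charlie wins $G^C$ choosing only multiples of $1/K$, then he wins $G$ at rate $K$.

*Proof.* (b) Charlie follows his elastic strategy, and ends tokens only at its ticks. Eve's tokens have fixed durations, so by Lemma 10 they also end at these ticks. All values are therefore chosen at elastic ticks, in the same order as in the elastic play. The two plays build the same plan.

(a) Here Charlie may act between Eve's ticks. She maintains an elastic play, with ticks $t_i$, in which each real endpoint $\alpha$ is replaced by the first elastic tick $\rho(\alpha)\ge\alpha$.

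Having reached $t_i$, she obtains $t_{i+1}$ from her strategy. Until the real round ending at $t_{i+1}$, she ends a token only when forced to. After Charlie's move in that round, she knows the values of the tokens whose starts are rounded to $t_i$. She also knows all his ends in $(t_i,t_{i+1}]$. She takes these as his elastic move, computes her reply, and ends at $t_{i+1}$ those tokens of her reply that are still open.

We check that this is legal. Since $t_{i+1}-t_i\le1$, each variable has at most one end in $(t_i,t_{i+1}]$, and the token concerned started by $t_i$. If $\alpha$ is 0 or an endpoint already copied to the elastic play, then $\rho(\alpha)$ is an event, and Lemma 10 gives
$$\rho(\alpha+c)=\rho(\alpha)+c\qquad(c=0,\dots,W). \tag{3}$$
Hence, for a token with real start $s$ and a finite duration bound $d$,
$$s+d\le t_{i+1}\iff\rho(s)+d\le t_{i+1}.$$
So a token may end by $t_{i+1}$ in one play exactly when it may in the other, and the same holds for being forced to end. All moves are therefore legal, and Eve's forced real ends occur in her elastic reply.

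Suppose that the real plan at some time $t$ is successful. Its tokens all start by $t-1$, so their rounded starts precede $\rho(t)$. Its image under $\rho$ is thus the elastic plan at $\rho(t)$. Consider an inequality $\alpha\le\beta+c$ that holds in the real plan.

- If $c\ge0$ and $\beta=t$, it is preserved because $\rho(\alpha)\le\rho(t)$.
- If $c\ge0$ and $\beta<t$, then $\rho(\alpha)\le\rho(\beta+c)=\rho(\beta)+c$ by (3).
- If $c<0$, then $\alpha<t$, and $\rho(\alpha)+|c|=\rho(\alpha+|c|)\le\rho(\beta)$ by (3).

The elastic plan is therefore successful, contradicting the choice of Eve's strategy. ∎

**Theorem 12.** The spectrum of a purely temporal game is downward closed. The spectrum of a purely nondeterministic game is upward closed.

*Proof.* Let $k\le K$. The ticks $t_i=\lceil iK/k\rceil/K$ are increasing multiples of $1/K$ with $t_{i+k}=t_i+1$. A player who wins at rate $k$ wins their own elastic game by choosing them. Apply Lemma 11. ∎

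### 5.2 A finite summary of the past

The compact representations of histories in [2, 10, 11] depend on the rate. We need one that does not. It combines clock regions [3] with partial matches of statements, similar to the matching structures of [2].

**Lemma 13.** Every elastic history of $G$ has a *summary* of $2^{\mathrm{poly}(|G|)}$ bits from which one can compute, in time exponential in $|G|$:

- the legal kinds of step and the legal moves;
- whether the current plan is admissible, and whether it is successful;
- given the kind of step and the two moves, the cyclic order of the phases of $Z\cup\{t'\}$, the points that form the next $Z$, and the next summary.

*Proof.* Call a token *live* if it is open or ended at a recent event. Each variable has at most $W+2$ live tokens.

*Regions.* The first part of the summary lists the points of $Z$ with their roles, and stores $\lfloor z-z'\rfloor$ for all $z,z'\in Z$. It also lists the live tokens, giving their values and recording each endpoint as a point of $Z$, as old, or as not yet fixed. Since $Z\subseteq[t-W-1,t]$, this takes exponentially many bits.

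These data determine every comparison $z\le z'+c$ with $c$ an integer. They also determine the comparisons involving $t'$. After a full step, $t'$ is a known integer translate of a point of $Z$. After a short step, $t'-z$ is not an integer and has the same integer part as $t-z$. This suffices to find the legal moves and to update the region.

*Matches.* A *match* for a statement maps each name, including the trigger, to a token of the history with the required variable and value, or to $\infty$. The endpoints of $\infty$ and the ends of open tokens are taken to be $\infty$. A match is *viable* if
$$\min(\alpha,t)\le\beta+c \tag{4}$$
for each inequality (1) of the statement. Its *type* is obtained by replacing all tokens that are not live with a single symbol. A statement with $h$ names has at most $(W+4)^h$ types. Let $L$ be the largest of these bounds.

For a trigger token $a$, or for $a=\infty$, let $F_j(a)$ be the set of types of viable matches for $\mathcal E_j$ with trigger $a$. The *profile* of $a$ is $(F_1(a),\dots,F_m(a))$. For each rule, the summary stores the profile of $\infty$ and the *set* of profiles of its trigger tokens. A triggerless rule has a single profile.

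*Updates.* A match that is viable at $t'$ restricts to one viable at $t$, by forgetting the last round. Conversely, take a match viable at $t$, and an inequality involving an old endpoint. If $\beta$ is old, then (4) implies $\alpha<t$, so both sides are already fixed. If $\alpha$ is old and $\beta$ is not yet fixed, then $\beta+c\ge t-W>\alpha$ whatever value $\beta$ receives. Such inequalities therefore remain true in every extension.

The other inequalities involve only $Z$, $t'$, and $\infty$, and can be checked on the type. Thus each profile can be updated, and the profile of a new trigger is obtained from that of $\infty$.

The same argument applies when open tokens are cut at $t$. A match satisfying the statement in the cut plan is viable, and whether a viable match does so depends only on its type and the region. The durations of cut tokens are checked on the region. Hence the summary determines admissibility and success.

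*Size.* It remains to bound the number of profiles in one history. Order the candidates for each name chronologically, with $\infty$ last. Each side of (4) is a nondecreasing function of at most one coordinate, so viable matches are closed under coordinatewise minimum $\wedge$ and maximum $\vee$. Taking types commutes with both operations.

If $F_j(a)\ne\varnothing$, let $\mu^-$ and $\mu^+$ be the least and the greatest viable match with trigger $a$. Let $\mu$ be any viable match, with any trigger, whose type lies between theirs. Then $(\mu\vee\mu^-)\wedge\mu^+$ is viable, has trigger $a$, and has the type of $\mu$.

Within a given history, $F_j(a)$ is therefore determined by two types. So a rule has at most $(L^2+1)^m$ profiles, each of $mL$ bits, which is exponential in total. ∎

**Theorem 14.** A set of positive integers is the spectrum of a game if and only if it belongs to $\mathsf E$. This holds whether or not domain rules are allowed.

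*Proof.* One direction is Theorem 6. For the other, fix $G$. At rate $k$, extend the summary with the integers $k(t-z)\le k(W+1)$, for $z\in Z$. These determine whether the next step is full or short. We obtain an arena with $O(k^\zeta)$ positions, constructible in time polynomial in $k$.

As in [10], consider the condition "if some plan is admissible, then some plan is successful". If Charlie can enforce it, he wins. Otherwise, by determinacy, Eve can force an admissible plan while avoiding successful ones. Such a strategy is admissible and defeats all of his strategies.

After adding two bits to each position, the condition is a Büchi condition. The winner can thus be found in time polynomial in the arena. ∎

### 5.3 Where the winner changes

By Theorem 12, the winner of a pure game changes at most once as the rate grows. Bounding the point of change is harder in the temporal case, because Eve must avoid success forever on a single grid.

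We follow the scheme of [9], which excludes infinite chains by an $\omega$-regular condition, bounds finite chains by pumping, and then plays midpoints. A similar scheme yields cut-offs in population control [4]. In our games both players choose times, and Lemma 11 is what makes the scheme applicable.

**Theorem 15.** There is a polynomial $p$ such that every purely temporal or purely nondeterministic game $G$ has the same winner at all rates
$$k\ge2^{2^{2^{p(|G|)}}}.$$
For these games, whether Charlie wins at some rate, at every rate, or at all sufficiently large rates is decidable in 2EXPTIME.

*Proof.* By Lemma 13, each elastic game has a finite quotient on summaries, of doubly exponential size. A strategy in the quotient can be carried out with any placement of its short steps.

*Purely nondeterministic games.* If Charlie wins at some rate, he wins $G^C$ and its quotient. Suppose that he wins the quotient. He can then reach success within $N$ rounds, where $N$ is the number of summaries. If he takes short steps to the midpoint of $(t,\nu)$, each tick $t_i$ is a multiple of $2^{-i}$. After success he takes only full steps. By Lemma 11(b), he wins at rate $2^N$, and by Theorem 12 he wins at all larger rates.

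*Purely temporal games.* An *arc* at round $i$ is a half-open interval of the circle $\mathbb R/\mathbb Z$ delimited by two phases of the current $Z$. Equal phases denote the whole circle. A *descent* is a finite or infinite sequence $I_0\supseteq I_1\supseteq\cdots$, where $I_i$ is an arc at round $i$. Its *depth* is the number of strict inclusions.

Let $H$ be the quotient of $G^E$, with the following objective for Eve: no plan is successful, and no descent has infinite depth. If she wins $G$ at some rate $k$, she wins $H$ by choosing the ticks $i/k$, since all arcs then have lengths in $\{1/k,\dots,1\}$.

Arcs are named by pairs of points of $Z$, so there are at most $\zeta^2$ names. By Lemma 13, an edge of the quotient determines the inclusions between the arcs before and after it. A nondeterministic Büchi automaton with $O(\zeta^2)$ states can therefore guess a descent of infinite depth.

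A Büchi automaton with $r$ states has an equivalent deterministic parity automaton with $2^{O(r\log r)}$ states and $O(r)$ priorities [14]. Taking the product turns $H$ into a parity game with a doubly exponential number $N'$ of positions and $O(\zeta^2)$ priorities. Such a game is positionally determined and can be solved in time $(N')^{O(\zeta^2)}$ [15], which is doubly exponential.

Suppose that Eve wins it, and fix a positional winning strategy. Every descent along a play of this strategy has depth at most $B=N'\zeta^2$. Otherwise, two strict inclusions would lead to the same position and the same arc name. By repeating the rounds between them, Charlie would produce a descent of infinite depth.

Put $K=2^{B+1}$. Eve carries out her strategy, taking short steps to
$$t'=t+\frac{\lfloor K(\nu-t)/2\rfloor}{K}.$$
We prove by induction that these steps are legal, and that *every current arc $I$ ends a descent of some depth $d$ with $|I|\ge2^{-d}$*.

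Initially, the only arc is the whole circle. A full step creates no new arcs. Before a short step, the arc $(t,\nu]$ has length at least $2^{-B}=2/K$, so $t<t'<\nu$.

A new arc $I$ has exactly one endpoint at the phase of $t'$. It is obtained from a previous arc $J\supseteq(t,\nu]$ by removing $(t,t']$ or $(t',\nu]$. By induction, $J$ ends a descent of some depth $d\le B$ with $|J|\ge2^{-d}$. Then $I$ ends a descent of depth $d+1$, and
$$K|I|\ge\lfloor K|J|/2\rfloor\ge2^{B-d}.$$
Thus $|I|\ge2^{-(d+1)}$, which completes the induction.

All of Eve's ticks are multiples of $1/K$. By Lemma 11(a) she wins at rate $K$, and by Theorem 12 she wins at all larger rates.

*Decision problems.* In both classes, the finite game above determines the winner at all sufficiently large rates, and it is solved in doubly exponential time. The winner at rate 1 is found within the same bound, on the arena of Theorem 14. By Theorem 12, these two answers settle all three questions. ∎

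## 6 Conclusions and future work

The decidability of timeline-based games at a fixed granularity does not extend to an unknown one. The winner can depend on the rate $k$ in any way that is computable in time polynomial in $k$. Without domain rules, this behaviour needs temporal uncertainty and nondeterminism together. Taken separately, they make the winner monotone in opposite directions, with a triply exponential point of change in the worst case.

We leave open which spectra arise when domain rules are added to purely temporal games, and whether the 2EXPTIME bounds of Theorem 15 are tight. It would also be useful to study games in which the two players have different rates.

## References

1. P. A. Abdulla, P. Krcal, W. Yi. Sampled semantics of timed automata. *Logical Methods in Computer Science* 6(3), 2010.
2. R. Acampora, L. Geatti, N. Gigante, A. Montanari, V. Picotti. Controller synthesis for timeline-based games. *Logical Methods in Computer Science* 20(3), 2024.
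3. R. Alur, D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.
4. N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert. Controlling a population. *CONCUR*, 2017.
5. F. Cassez, T. A. Henzinger, J.-F. Raskin. A comparison of control problems for timed and hybrid systems. *HSCC*, LNCS 2289, 2002.
6. A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.
7. M. Cialdea Mayer, A. Orlandini, A. Umbrico. Planning and execution with flexible timelines: a formal account. *Acta Informatica* 53, 2016.
8. C. Comin, R. Rizzi. Dynamic consistency of conditional simple temporal networks via mean payoff games: a singly-exponential time DC-checking. *TIME*, 2015. arXiv:1505.00828.
9. L. Exibard, E. Filiot, A. Khalimov. Church synthesis on register automata over linearly ordered data domains. *STACS*, 2021. arXiv:2004.12141.
10. N. Gigante, A. Montanari, M. Cialdea Mayer, A. Orlandini, M. Reynolds. A game-theoretic approach to timeline-based planning with uncertainty. *TIME*, 2018. arXiv:1807.04837.
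11. N. Gigante, A. Montanari, A. Orlandini, M. Cialdea Mayer, M. Reynolds. On timeline-based games and their complexity. *Theoretical Computer Science* 815, 2020.
12. T. A. Henzinger, Z. Manna, A. Pnueli. What good are digital clocks? *ICALP*, 1992.
13. K. N. King. Alternating multihead finite automata. *Theoretical Computer Science* 61, 1988.
14. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.
15. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.
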